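# Sharp Dwell-Time Laws for Adaptive Leader-Follower Consensus with Trigonometric Dictionaries and Symmetric Switching Couplings

Claude

*Autonomous unpublished manuscript*

## Abstract

*We determine how slowly a communication network must switch for the standard distributed gradient tuning law to keep tracking errors bounded at all adaptation gains and leakages. The agents are $n$th-order integrator chains, and each learns a time-dependent disturbance with at most $q$ trigonometric basis functions. The weighted coupling matrices are assumed symmetric and not all equal, and each mode is assumed strictly passive. For every such network, the least sufficient average dwell time has order $q^2$ when the chatter bound is below three. It is infinite when the chatter bound is at least three and $q\ge9$. Under a fixed amplitude bound and a fixed, sufficiently large frequency bound, the least dwell time has order $q$. In particular, the dwell-time condition of Koulong and Pakniyat is not sufficient as stated, and no condition that ignores both the dictionary and the leakage can replace it.*

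## Nomenclature

| Symbol | Meaning |
|---|---|
| $N,\ n,\ q$ | Number of followers, agent order, dictionary size |
| $n_q$ | $N(n+q)$, a bound on the closed-loop dimension |
| $\kappa$ | Leakage gain |
| $\tau_a,\ N_0$ | Average dwell time and chatter bound |
| $W_\sigma$ | Weighted coupling matrix in mode $\sigma$ |
| $\alpha,\ \mu$ | Decay rate and jump factor of the network |
| $\jmath$ | Imaginary unit |

## 1 Introduction

A widely used way to make uncertain agents follow a leader is to give each agent a linear-in-parameters approximator and tune it with the local synchronization error [2,3]. When the network switches, that error jumps, and so does the Lyapunov function of the design. The switching rate must then be limited.

Koulong and Pakniyat [1] study this architecture for high-order agents under time-triggered switching. Their disturbance dictionary is mostly trigonometric. They propose the condition
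$$\tau_a>-\frac{\ln\mu_{\rm KP}}{\ln(1-\varrho_0)},\tag{1}$$
whose constants depend on the graphs and the design matrices, but not on the dictionary, the leakage or the chatter bound.

The classical argument of Hespanha and Morse [4] gives a valid bound of order $1/\kappa$. That bound deteriorates as the leakage, and with it the learning bias, is reduced. Other work changes the controller, using time-scheduled Lyapunov matrices in the tuning law [5], distributed observers [6] or dynamic feedback [7]. We know of no earlier upper or lower bound that ties the dwell time of the unmodified law to the number of basis functions.

Under the symmetry and passivity conditions of Section 2, our contributions are:

1. For $N_0<3$, an explicit average dwell time of order $q^2$ suffices for all amplitudes, frequencies and positive leakages.
2. The order $q^2$ is necessary for every network in the class.
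3. For $N_0\ge3$ and $q\ge9$, the classical order $1/\kappa$ is necessary as $\kappa\to0$.
4. With bounded amplitudes and a sufficiently large fixed bandwidth, the least dwell time has order $q$.

The lower bounds are worst-case statements, in which the dictionary is matched to the switching schedule. The upper bounds do not cover the state-dependent approximators or the repulsive terms of [1].

Several tools are borrowed. The time-invariant form of sinusoidal adaptation is from [8]. The inequalities for exponential sums are from Kós [9] and Erdélyi [10]. Detecting instability through slow adaptation goes back to Riedle and Kokotović [11]. The underlying source of growth is classical parametric resonance, as in Meissner's equation.

Section 2 formulates the problem, Section 3 develops the lemmas, and Section 4 gives the theorems. Section 5 tests (1) on an example, and Section 6 concludes.

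## 2 Problem Formulation

We treat one spatial coordinate. Let $\delta_i$ be the position of follower $i$ relative to the leader, minus a constant offset. Its dynamics are
$$\delta_i^{(n)}=u_i+w_i(t),\qquad i=1,\dots,N,$$
where the bounded signal $w_i$ includes the leader's input.

There are finitely many topologies, each with a leader-rooted spanning tree. Topology $\sigma$ has Laplacian $L^\sigma$, in-degrees $d_i^\sigma$ and pinning matrix $B^\sigma=\operatorname{diag}(b_{i0}^\sigma)$. Put $H_\sigma=\nu_1L^\sigma+\nu_2B^\sigma$, with $\nu_1,\nu_2>0$. For a Hurwitz polynomial $\sum_{k=1}^n\lambda_k\mathfrak s^{k-1}$ with $\lambda_n=1$, define
$$s=\sum_{k=1}^n\lambda_k\delta^{(k-1)},\qquad r=-H_\sigma s,\qquad \rho=-H_\sigma\sum_{k=1}^{n-1}\lambda_k\delta^{(k)}.$$
The control and tuning laws are
$$u_i=\frac{\rho_i}{d_i^\sigma+b_{i0}^\sigma}+r_i-\hat\theta_i^\top\phi_i(t),\qquad
\dot{\hat\theta}_i=-\phi_i(t)\,r_ih_i^\sigma-\kappa\hat\theta_i,\tag{2}$$
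with weights $h_i^\sigma>0$. The choice $h_i^\sigma=(d_i^\sigma+b_{i0}^\sigma)/(H_\sigma^{-1}\mathbf 1)_i$ gives the law of [1] with identity gain matrices, when the state approximators, the repulsion and the direct leader feedback are inactive.

**Definition 2.1.** A *dictionary of size $q$* gives each follower at most $q$ basis functions. These are constants $\beta$ or pairs $(\beta\cos\omega t,\ \beta\sin\omega t)$. Each constant or pair has its own amplitude $\beta\ge0$, and $\beta^2$ acts as its adaptation gain.

Let $\eta=(\delta,\dots,\delta^{(n-2)})$, $x=(\eta,s)$ and $v_i=-\hat\theta_i^\top\phi_i$. Then
$$\dot x=\mathsf A_\sigma x+\mathsf B(v+w),\qquad \mathsf B=[\,0\ \ I\,]^\top,$$
for constant matrices $\mathsf A_\sigma$. Put $W_\sigma=\operatorname{diag}(h_i^\sigma)H_\sigma$.

**Assumption 2.1.**

1. Every $W_\sigma$ is symmetric, and $W_1\ne W_2$.
2. There are $\alpha>0$ and $X_\sigma=\operatorname{diag}(Y_\sigma,W_\sigma)\succ0$ such that $X_\sigma\mathsf A_\sigma+\mathsf A_\sigma^\top X_\sigma\preceq-2\alpha X_\sigma$.

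Symmetry holds for all undirected follower graphs when $h_i^\sigma=1$. With the weights of [1], it holds when the followers are linked only to the leader, and for regular undirected graphs with equal pinning weights. Lemma 3.1 shows that item 2 can then be met by design.

Fix $\mu>1$ with $X_\sigma\preceq\mu X_{\sigma'}$ for all $\sigma,\sigma'$. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on these data.

For $N_0\ge1$, let $\mathcal S(\tau_a,N_0)$ be the set of signals with at most $N_0+(t'-t)/\tau_a$ switches in every interval $(t,t')$. The case $N_0=1$ is an ordinary dwell time.

**Definition 2.2.** The *critical dwell time* $\tau^*(q,N_0)$ is the infimum of those $\tau_a$ for which $\delta$ is bounded for every dictionary of size $q$, every $\kappa>0$, every signal in $\mathcal S(\tau_a,N_0)$, every bounded $w$ and every initial state. We write $\tau^*_{\Phi,\Omega}(q)$ for the same quantity when $N_0=1$, $|\phi_i|\le\Phi$ and all frequencies are at most $\Omega$.

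## 3 Methodology

### 3.1 Error Dynamics

**Lemma 3.1.** *Suppose that every $W_\sigma$ is symmetric. Fix Hurwitz coefficients $\lambda_k^0$ and put $\lambda_k=\epsilon^{n-k}\lambda_k^0$. Then Assumption 2.1(2) holds for small $\epsilon>0$.*

*Proof.* The matrix $W_\sigma$ is a symmetric nonsingular M-matrix, so it is positive definite. Also $W_\sigma H_\sigma=H_\sigma^\top\operatorname{diag}(h_i^\sigma)H_\sigma\succ0$. This settles $n=1$.

For $n\ge2$, rescale $\eta_k=\epsilon^{n-k}\delta^{(k-1)}$. The unforced equations become
$$\dot\eta=\epsilon\big(\triangle\eta+O(|s|)\big),\qquad \dot s=-H_\sigma s+O\big(\epsilon|\eta|+\epsilon|s|\big),$$
where $\triangle$ is a fixed Hurwitz matrix. Let $\triangle^\top Y+Y\triangle=-I$. The derivative of $\eta^\top Y\eta+s^\top W_\sigma s$ is at most $-\epsilon|\eta|^2-c|s|^2+C\epsilon|s|(|\eta|+|s|)$, with $c,C$ independent of $\epsilon$. This is negative definite for small $\epsilon$. ∎

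For a pair with weights $\hat\theta_c,\hat\theta_s$, put $\zeta=-e^{\jmath\omega t}(\hat\theta_c-\jmath\hat\theta_s)$. Then
$$\dot\zeta=(\jmath\omega-\kappa)\zeta-\beta(W_\sigma s)_i,$$
and the pair contributes $\beta\operatorname{Re}\zeta$ to $v_i$. A constant gives the same equation with $\omega=0$ and real $\zeta=-\hat\theta$. Stacking real and imaginary parts gives
$$\dot x=\mathsf A_\sigma x+\mathsf B(\mathsf G^\top\zeta+w),\qquad
\dot\zeta=(S-\kappa I)\zeta-\mathsf GW_\sigma s.\tag{3}$$
Here $S$ is skew-symmetric, $\|S\|$ is the largest frequency, and $\|\mathsf G\|=\max_i|\phi_i|$.

When $w=0$, the function $V=x^\top X_\sigma x+|\zeta|^2$ satisfies
$$\dot V\le-2\alpha\,x^\top X_\sigma x-2\kappa|\zeta|^2\tag{4}$$
between switches. By [4], the condition
$$\tau_a>\frac{\ln\mu}{2\min(\alpha,\kappa)}\tag{5}$$
therefore suffices for every $N_0$.

Two observations let us take $w=0$ in all proofs. First, uniform exponential stability gives ultimate boundedness for bounded $w$. Second, suppose that $\kappa>0$ and a periodic signal has a period map of spectral radius above one. The corresponding eigensolution has $\delta\not\equiv0$, since otherwise $x\equiv0$ and $\zeta$ decays. Its real or imaginary part therefore has unbounded $\delta$.

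### 3.2 Compensation of a Switch

Let $f$ be a linear combination of $d$ complex exponentials. We use
$$|f(\tau)|^2\le\frac{4d^2}{\tau}\int_0^\tau|f|^2\quad\text{if all exponents have real part}\le0,\tag{6}$$
$$|f(0)|^2\le\frac d\tau\int_{-\tau}^{\tau}|f|^2\quad\text{for arbitrary exponents}.\tag{7}$$
Inequality (6) is Kós's inequality [9], reflected and rescaled; see also [10, Section 1]. Inequality (7) is [10, Lemma 12.5]. By approximation with diagonalizable matrices, both hold for the components of solutions of a $d$-dimensional linear time-invariant system, under the same spectral condition for (6).

In the coordinates $z=(X_\sigma^{1/2}x,\zeta)$, write mode $\sigma$ as $\dot z=F_\sigma z$. Put $\Pi=\operatorname{diag}(I,0)$ and $\Lambda=\operatorname{diag}(\sqrt\mu\,I,I)$.

**Lemma 3.2.** *Let $\kappa\ge0$ and $\tau_0=2(\mu-1)n_q^2/\alpha$. Then $\|\Lambda e^{F_\sigma\tau_0}\|\le1$ and $\|e^{F_\sigma\tau_0}\Lambda\|\le1$.*

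*Proof.* By (4), $F_\sigma+F_\sigma^\top\preceq-2\alpha\Pi$. Hence (6) applies, and
$$(\mu-1)|\Pi z(\tau_0)|^2\le2\alpha\int_0^{\tau_0}|\Pi z|^2\le|z(0)|^2-|z(\tau_0)|^2.$$
This is the first claim. The same argument applies to $F_\sigma^\top$, and transposing gives the second. ∎

Thus a long interval on either side of a switch compensates for it.

### 3.3 High-Gain Reduction

If $W_1$ and $W_2$ differ in a diagonal entry $(i,i)$, let $\mathcal I=\{i\}$. Otherwise they differ in an off-diagonal entry $(i,l)$, and we let $\mathcal I=\{i,l\}$. For $\sigma=1,2$, let $K_\sigma$ be the principal submatrix of $W_\sigma$ on $\mathcal I$, and put
$$J_\sigma=\begin{bmatrix}0&I\\-K_\sigma&0\end{bmatrix}.$$

**Lemma 3.3.** *The spectra of $K_1$ and $K_2$ are disjoint. There are real $\vartheta_1,\vartheta_2$ such that $R=e^{\vartheta_2J_2}e^{\vartheta_1J_1}$ satisfies $\det(I-R)<0$. In particular, $R$ has a real eigenvalue $\varrho>1$.*

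*Proof.* Disjointness is clear for $|\mathcal I|=1$. For $|\mathcal I|=2$, the diagonals agree, and the off-diagonal entries are distinct and nonpositive. The characteristic polynomials thus differ by a nonzero constant.

Next, $\det(J_1-tJ_2)=(1-t)^{|\mathcal I|}\det(K_1-tK_2)$. For $|\mathcal I|=1$, this is negative when $t$ lies strictly between $1$ and $K_1/K_2$. For $|\mathcal I|=2$, it is negative for $t\neq1$ near $1$, because $\det(K_1-K_2)<0$. Fix such a $t$ and take $\vartheta_1=\epsilon$, $\vartheta_2=-\epsilon t$. For small $\epsilon$,
$$\det(I-R)=\epsilon^{2|\mathcal I|}\big(\det(J_1-tJ_2)+O(\epsilon)\big)<0.$$
The characteristic polynomial of $R$ is positive at $+\infty$, so it has a root above one. ∎

Let $\Sigma_\sigma$ be the set of eigenvalues of $K_\sigma^{1/2}$. For $\omega\in\Sigma_\sigma$, let $E_\omega$ be the complex eigenspace. Followers outside $\mathcal I$ receive no basis functions. Each follower in $\mathcal I$ receives:

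- a constant of amplitude $g$;
- for each $\omega\in\Sigma_1\cup\Sigma_2$, a *bank* of $m$ pairs, with frequencies $g\omega+\Delta_{\omega k}$ and amplitudes $2\gamma_{\omega k}/\omega$.

This dictionary has size at most $1+8m$. Denote its states by $\zeta_0\in\mathbb R^{\mathcal I}$ and $\zeta_{\omega k}\in\mathbb C^{\mathcal I}$. We call $\xi=(s_{\mathcal I},\zeta_0)$ the *oscillator*. In mode $\sigma$, write
$$T_\sigma\xi:=K_\sigma^{1/2}s_{\mathcal I}-\jmath\zeta_0=\sum_{\omega\in\Sigma_\sigma}a_\omega,\qquad a_\omega\in E_\omega.$$

The *reduced model* has states $\xi$ and $\zeta_{\omega k}\in E_\omega$, which are continuous at switches. In mode $\sigma$, for $\omega\in\Sigma_\sigma$, it is
$$\begin{aligned}
\dot a_\omega&=-(\Gamma_\omega+\kappa/2)a_\omega+\sum_k\gamma_{\omega k}\zeta_{\omega k},\\
\dot\zeta_{\omega k}&=(\jmath\Delta_{\omega k}-\kappa)\zeta_{\omega k}-\gamma_{\omega k}a_\omega.
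\end{aligned}\tag{8}$$
The other banks are *idle*: they obey the second equation without its last term. The operator $\Gamma_\omega$ is the compression to $E_\omega$ of
$$\Gamma=-\tfrac12K_\sigma^{-1/2}\big(W_\sigma\mathsf B^\top\mathsf A_\sigma\mathsf B\big)_{\mathcal{II}}K_\sigma^{-1/2}.$$
Assumption 2.1 gives $\Gamma_\omega+\Gamma_\omega^*\succeq\alpha I$.

A *rotation by $\vartheta$* in mode $\sigma$ multiplies every $a_\omega$ and $\zeta_{\omega k}$ by $e^{\jmath\omega\vartheta}$. On $\xi$ it acts as $e^{\vartheta J_\sigma}$.

**Lemma 3.4.** *Consider a finite cycle of modes 1 and 2 with positive durations, each optionally followed by a rotation. Suppose that its period map in the reduced model has spectral radius above one. Then, for large $g$, so does the period map of (3) for the same cycle, with durations at least as long.*

*Proof.* The matrix of (3) is $g\mathcal J_\sigma+\mathcal E_\sigma$, where $\mathcal J_\sigma$ and $\mathcal E_\sigma$ do not depend on $g$. Use the coordinates $\eta$, $s_{\mathcal I^c}$, $\zeta_{\omega k}$ and
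$$a=K_\sigma^{-1/2}(W_\sigma s)_{\mathcal I}-\jmath\zeta_0.$$
The flow of $\mathcal J_\sigma$ fixes $\eta$ and $s_{\mathcal I^c}$, and rotates $a_\omega$ and $\zeta_{\omega k}$ at frequency $\omega$.

Hence $e^{-gt\mathcal J_\sigma}\mathcal E_\sigma e^{gt\mathcal J_\sigma}$ is its mean $\bar{\mathcal E}_\sigma$ plus a term whose primitive is $O(1/g)$. Integration by parts and Gronwall's inequality give, uniformly for bounded $t$,
$$e^{t(g\mathcal J_\sigma+\mathcal E_\sigma)}=e^{gt\mathcal J_\sigma}e^{t\bar{\mathcal E}_\sigma}+O(1/g).$$

When $\eta=0$ and $s_{\mathcal I^c}=0$, we have $a=T_\sigma\xi$, and $\mathcal E_\sigma$ gives
$$\begin{aligned}
\dot a&=-2\Gamma\operatorname{Re}a-\jmath\kappa\operatorname{Im}a+K_\sigma^{1/2}\sum_{\omega,k}\frac{2\gamma_{\omega k}}\omega\operatorname{Re}\zeta_{\omega k},\\
\dot\zeta_{\omega k}&=(\jmath\Delta_{\omega k}-\kappa)\zeta_{\omega k}-\frac{2\gamma_{\omega k}}\omega K_\sigma^{1/2}\operatorname{Re}a.
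\end{aligned}$$
Averaging keeps only the terms that link equal frequencies. Therefore the subspace $\{\eta=0,\ s_{\mathcal I^c}=0,\ \zeta_{\omega k}\in E_\omega\}$ is invariant under $\mathcal J_\sigma$ and $\bar{\mathcal E}_\sigma$ in both modes. Since $\Sigma_1\cap\Sigma_2=\emptyset$, the restriction of $\bar{\mathcal E}_\sigma$ to it is the reduced model.

Finally, $t\mapsto e^{t\mathcal J_\sigma}$ is almost periodic. Given a duration $\ell$ and an angle $\vartheta$, possibly zero, we can therefore choose $\ell_g\ge\ell$ with $\ell_g\to\ell$ and $e^{g\ell_g\mathcal J_\sigma}\to e^{\vartheta\mathcal J_\sigma}$. The true period map then converges to a matrix that has the reduced period map as a restriction. Continuity of the spectral radius completes the proof. ∎

### 3.4 Transport Across a Dwell Interval

Left alone, the oscillator decays exponentially during a dwell interval. The next lemma shows that a bank of $2M+1$ pairs can carry it almost without loss for a time of order $M^2$. The bank also gives it any chosen phase, and returns to its own initial state after idling for an equal time.

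**Lemma 3.5.** *Let $\Gamma$ act on a finite-dimensional complex inner product space, with $\Gamma+\Gamma^*\succeq\alpha I$. Let $M\ge2$ be an integer, $\tau>0$ and $\varphi\in\mathbb R$. There are $\Delta_k\in\mathbb R$ and $\gamma_k\ge0$, $|k|\le M$, such that for every $a_-$ the problem*
$$\dot a=-\Gamma a+\sum_k\gamma_k\zeta_k,\qquad \dot\zeta_k=\jmath\Delta_k\zeta_k-\gamma_ka,$$
$$a(-\tau/2)=a_-,\qquad \zeta_k(-\tau/2)=e^{\jmath\Delta_k\tau}\zeta_k(\tau/2)$$
*has a unique solution, and*
$$|a(\tau/2)-e^{\jmath\varphi}a_-|\le\frac{\|\Gamma\|\sqrt{\tau/\alpha}}{M-1}\,|a_-|.\tag{9}$$

*Proof.* Time integrals and $L^2$ norms are over $[-\tau/2,\tau/2]$.

*Step 1: a profile concentrated at the endpoints.* With $P_k$ the Legendre polynomials, let
$$P(y)=(M-1)^{-2}\sum_{k=0}^{M-2}(2k+1)P_k(1-2y).$$
Then $P(0)=1$ and $\int_0^1P^2=(M-1)^{-2}$. Put $\psi=\pi t/\tau$ and
$$f(t)=\Big(\cos\frac\varphi2+\jmath\sin\frac\varphi2\sin\psi\Big)(1-\cos\psi)P(\cos\psi)=\sum_{|k|\le M}c_ke^{\jmath k\psi}.$$
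The $c_k$ are real because $f(-t)=\overline{f(t)}$. Moreover, $f(\pm\tau/2)=e^{\pm\jmath\varphi/2}$ and
$$\|f\|^2\le\frac{2\tau}\pi\int_0^1\frac{(1-y)^2P(y)^2}{\sqrt{1-y^2}}\,dy\le\frac{2\tau}{\pi(M-1)^2}.$$
The numbers $\hat f_k=\int fe^{-\jmath k\psi}dt$ are obtained from the $c_k$ through a real invertible Gram matrix. After an arbitrarily small real perturbation of the $c_k$, all $\hat f_k$ are therefore real and nonzero. Put $\chi_k=-k\pi c_k/(\tau\hat f_k)\in\mathbb R$.

*Step 2: a bank that generates the profile.* If $\Delta_k\tau\notin\pi\mathbb Z$, the equation and boundary condition for $\zeta_k$ have the unique solution
$$\zeta_k(t)=-\frac{\gamma_k}2\int\big(\operatorname{sgn}(t-t')+\jmath\cot\Delta_k\tau\big)e^{\jmath\Delta_k(t-t')}a(t')\,dt'.\tag{10}$$
Thus $\sum_k\gamma_k\zeta_k=-Za$, where $Z$ is a skew-adjoint integral operator with a scalar kernel.

Choose $\Delta_k\tau=k\pi\pm\epsilon$, with the sign of $\chi_k$ (either sign if $\chi_k=0$), and $\gamma_k^2=2|\chi_k|\tan\epsilon$. As $\epsilon\downarrow0$, the kernel of $Z$ converges uniformly to $\sum_k\jmath\chi_ke^{\jmath k\pi(t-t')/\tau}$. By the choice of $\chi_k$, we get $\|\dot f+Zf\|\to0$.

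*Step 3: the effect of damping.* The problem is now $\dot a=-\Gamma a-Za$. If $a_-=0$, taking the real inner product with $a$ gives $a=0$, and (10) gives $\zeta_k=0$. The boundary conditions form a square linear system for the initial bank state, so uniqueness implies existence.

Let $\tilde a=a-fa_-/f(-\tau/2)$. It vanishes at $-\tau/2$ and satisfies $\dot{\tilde a}=-\Gamma\tilde a-Z\tilde a-p$, where
$$\|p\|\le\frac{\|\Gamma\|\,\|f\|+\|\dot f+Zf\|}{|f(-\tau/2)|}\,|a_-|.$$
Skew-adjointness gives $|\tilde a(\tau/2)|^2+\alpha\|\tilde a\|^2\le2\|\tilde a\|\,\|p\|$, so $|\tilde a(\tau/2)|\le\|p\|/\sqrt\alpha$. Take first the perturbation in Step 1, and then $\epsilon$, sufficiently small. Since $\sqrt{2/\pi}<1$, inequality (9) follows. ∎

## 4 Main Result

### 4.1 Arbitrary Adaptation Gains

**Theorem 4.1.** *Under Assumption 2.1, the following hold for (2).*

1. ***Sufficiency.*** *Let $1\le N_0<3$ and*
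$$\tau_a>\frac{8(\mu-1)N^2(n+q)^2}{\alpha(3-N_0)}.\tag{11}$$
*For every dictionary of size $q$ and every $\kappa>0$, the unforced system (3) is exponentially stable, uniformly over $\mathcal S(\tau_a,N_0)$. This also holds for $\kappa=0$ if each follower's basis functions are linearly independent.*

2. ***Necessity.*** *For $q\ge41$ and $N_0\ge1$, we have $\tau^*(q,N_0)\ge cq^2$.*

3. ***Chatter threshold.*** *Let $q\ge9$, $\kappa>0$ and $\tau_a<c/\kappa$. Some dictionary of size $q$ and some periodic signal in $\mathcal S(\tau_a,3)$ admit a solution with $w=0$ and unbounded $\delta$.*

*Hence $\tau^*(q,N_0)=\Theta(q^2)$ for each fixed $N_0\in[1,3)$, whereas $\tau^*(q,N_0)=\infty$ for $N_0\ge3$ and $q\ge9$.*

*Proof.* **Part 1.** Put $\ell=(3-N_0)\tau_a/2$, so that $\ell>2\tau_0$. Three consecutive switches span a time of at least $2\ell$.

We first show that $\varsigma:=\max_\sigma\|e^{F_\sigma(\ell-2\tau_0)}\|<1$. If $|z|$ is constant on an interval, then $x=0$ there by (4). For $\kappa>0$, (4) also gives $\zeta=0$. For $\kappa=0$, the weights are constant and $\hat\theta_i^\top\phi_i\equiv0$, so independence gives $\zeta=0$. Compactness of the unit sphere proves the claim.

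Cut any window $[t,t']$ at its switches, and call a piece *long* if its length is at least $\ell$. Every switch except the first and last borders a long piece. The long pieces have total length at least $(t'-t-3\ell)/2$.

At a switch, $z$ is multiplied by $\operatorname{diag}(X_{\sigma'}^{1/2}X_\sigma^{-1/2},I)$. This equals $\Lambda$ times a contraction that commutes with $\Lambda$. Except at the first and last switch, group $\Lambda$ with the adjacent segment of length $\tau_0$ in a long piece. These segments do not overlap, and each group has norm at most one by Lemma 3.2.

The middle of a long piece of length $\ell'$ contributes a factor of at most $\varsigma^{\lfloor\ell'/\ell\rfloor}\le\varsigma^{\ell'/(2\ell)}$. All other flow segments are contractions. The transition matrix therefore has norm at most $\mu\,\varsigma^{(t'-t-3\ell)/(4\ell)}$.

**Part 2.** Take $M=\lfloor(q-9)/16\rfloor\ge2$, $m=2M+1$ and, for now, $\kappa=0$. In the reduced model, alternate modes 1 and 2 with equal durations $\tau$ and no rotations. For $\omega\in\Sigma_\sigma$, choose the bank from Lemma 3.5 with $\Gamma=\Gamma_\omega$ and $\varphi=\omega\vartheta_\sigma$.

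Each bank is active for time $\tau$ and idle for time $\tau$. The boundary condition in Lemma 3.5 thus says exactly that the bank returns to its initial state after one period. Under this condition, mode $\sigma$ maps the oscillator by a real matrix $R_\sigma$. By (9),
$$\|R_\sigma-e^{\vartheta_\sigma J_\sigma}\|\le\frac{C\sqrt\tau}{M-1}.$$
Lemma 3.3 then gives $\det(I-R_2R_1)<0$ whenever $\tau\le c(M-1)^2$.

Let $\mathcal M$ be the reduced period map, and let $\mathcal M_b$ be its bank-to-bank block. Within one period, the banks of mode 2 do not influence those of mode 1. So $\mathcal M_b$ is block triangular. Its two diagonal blocks are complex-linear, and neither has eigenvalue one, by the uniqueness in Lemma 3.5. An invertible complex-linear map has positive real determinant, so $\det(I-\mathcal M_b)>0$.

Taking the Schur complement of $I-\mathcal M_b$ in $I-\mathcal M$ amounts to imposing periodicity on the banks. Hence
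$$\det(I-\mathcal M)=\det(I-\mathcal M_b)\det(I-R_2R_1)<0,$$
and $\mathcal M$ has a real eigenvalue above one. Lemma 3.4 transfers the instability to (3), with dwell time at least $\tau$. It persists for small $\kappa>0$ by continuity. Since $M-1\ge q/56$, the claim follows.

**Part 3.** Take $m=1$, all $\Delta_{\omega1}=0$ and all $\gamma_{\omega1}=\gamma$. Put $\zeta^{(\sigma)}=\sum_{\omega\in\Sigma_\sigma}\zeta_{\omega1}$ and $\ell=\pi/(2\gamma)$. As $\gamma\to\infty$, running mode $\sigma$ for time $\ell$ converges to the swap
$$(T_\sigma\xi,\ \zeta^{(\sigma)})\mapsto(\zeta^{(\sigma)},\ -T_\sigma\xi),$$
which leaves the idle banks unchanged. The flows over time $3\tau_a$ are bounded uniformly in $\gamma$, because (8) is dissipative. They therefore converge along a subsequence.

Start from $\zeta^{(1)}=T_1\xi_0$, with all other states zero. In the limit, the following cycle acts as shown.

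| Mode | Duration | Rotation | Only nonzero state afterwards |
|---|---|---|---|
| 1 | $\ell$ | $\vartheta_1$ | $\xi=e^{\vartheta_1J_1}\xi_0$ |
| 2 | $\ell$ | none | $\zeta^{(2)}=-T_2e^{\vartheta_1J_1}\xi_0$ |
| 1 | $3\tau_a$ | none | $\zeta^{(2)}=-e^{-3\kappa\tau_a}T_2e^{\vartheta_1J_1}\xi_0$ |
| 2 | $\ell$ | $\vartheta_2$ | $\xi=-e^{-3\kappa\tau_a}R\xi_0$ |
| 1 | $\ell$ | none | $\zeta^{(1)}=e^{-3\kappa\tau_a}T_1R\xi_0$ |
| 2 | $3\tau_a$ | none | $\zeta^{(1)}=e^{-6\kappa\tau_a}T_1R\xi_0$ |

The limiting period map has the eigenvalue $\varrho e^{-6\kappa\tau_a}$. It exceeds one if
$$\tau_a<\frac{\ln\varrho}{6\kappa}.\tag{12}$$
Fix a large $\gamma$ in the subsequence and apply Lemma 3.4.

The switches occur in bursts of three, separated by at least $3\tau_a$. An interval that meets $k$ bursts contains at most $3k$ switches and has length at least $3(k-1)\tau_a$. The signal therefore belongs to $\mathcal S(\tau_a,3)$. ∎

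**Remark 4.1.** Suppose that $w_i=\theta_i^\top\phi_i$, the basis functions are independent and $\kappa=0$. Part 1, applied to $\hat\theta_i-\theta_i$, gives exponential convergence of both the tracking errors and the weight errors to zero under (11). Condition (5) gives nothing in this case.

### 4.2 Bounded Amplitudes and Frequencies

The constructions above use large amplitudes and frequencies. Excluding them lowers the exponent from two to one.

**Theorem 4.2.** *Under Assumption 2.1, there are $\Omega_0,q_0,c>0$, depending only on the network data, such that for all $\Phi>0$, $\Omega\ge\Omega_0$ and $q\ge q_0$,*
$$cq\le\tau^*_{\Phi,\Omega}(q)\le C_{\Phi,\Omega}\,q.$$
*The constant $C_{\Phi,\Omega}$ depends only on the network data, $\Phi$ and $\Omega$.*

*Proof.* See Appendix A. ∎

## 5 Numerical Example

Take one follower with $n=2$ and $\lambda_1=\nu_2=1$. Let its leader weight $b$ equal $1/2$ in mode 1 and $1/4$ in mode 2. With the tuning weights of [1],
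$$\dot\delta=-\delta+s,\qquad \dot s=-bs+v,\qquad W_1=\tfrac18,\quad W_2=\tfrac1{64}.$$
Without adaptation, this system is stable under arbitrary switching. Assumption 2.1 holds with $Y_\sigma=1/256$, $\alpha=1/8$ and $\mu=8$.

To embed it in [1], work in the plane with no obstacles. Set the drifts, the disturbance, the state dictionaries and the direct leader gain to zero. In the second coordinate, take zero error, zero weights and an offset larger than the repulsion range. The repulsion then never acts.

In the notation of [1], $P=b$ and $Q=2b^2$, so the worst-case rate is $\varrho_0=1/16$. Choose $P_1=1/8$ and identity gain matrices, which gives $\mu_{\rm KP}=8$. Since there are no follower edges, the positive-definiteness condition inside the proof in [1] reduces to $b^2>P_1/4$, and it holds. Condition (1) becomes
$$\tau_a>\frac{\ln8}{\ln(16/15)}\approx32.2.$$

Now take $\vartheta_1=\pi/(2\sqrt{W_1})$ and $\vartheta_2=-\pi/(2\sqrt{W_2})$. Then $R=\operatorname{diag}(\sqrt8,1/\sqrt8)$, and (12) reads $\kappa\tau_a<(\ln2)/4\approx0.173$. Thus, with $\kappa=1/200$, $N_0=3$ and $\tau_a=33$, five basis functions suffice to make the error unbounded although (1) holds.

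For $\kappa\le1/8$, the necessary bound $(\ln2)/(4\kappa)$ is within a factor of six of the sufficient bound (5). Forbidding bursts does not restore (1), by Theorem 4.1(2). A valid replacement for $N_0=1$ is (11), which here reads $\tau_a>224(q+2)^2$.

## 6 Conclusion

For symmetric, strictly passive networks of integrator chains with trigonometric dictionaries, the dwell time needed uniformly in the leakage is governed by the dictionary size. It is quadratic for unrestricted gains and frequencies, and linear under the bounds of Theorem 4.2. For $q\ge9$, an average dwell time that is uniform in gains and leakage exists exactly when the chatter bound is below three. We have not determined the sharp constants, or upper bounds for nonsymmetric couplings, general gain matrices and state-dependent dictionaries.

## Appendix A: Proof of Theorem 4.2

### A.1 Upper Bound

In this subsection, $C$ may also depend on $\Phi$ and $\Omega$. Consider a switch from $\sigma$ to $\sigma'$ at time $0$, with no other switch in $[-\tau/2,\tau/2]$. Let $(\bar x,\bar\zeta)$ agree with the solution for $t\le0$ and remain in mode $\sigma$ afterwards.

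For $t\ge0$, the differences $\tilde x=\bar x-x$ and $\tilde\zeta=\bar\zeta-\zeta$ start at zero and satisfy
$$\begin{aligned}
\dot{\tilde x}&=\mathsf A_\sigma\tilde x+\mathsf B\tilde v+(\mathsf A_\sigma-\mathsf A_{\sigma'})x,\qquad \tilde v=\mathsf G^\top\tilde\zeta,\\
\dot{\tilde\zeta}&=(S-\kappa I)\tilde\zeta-\mathsf GW_\sigma\tilde s-\mathsf G(W_\sigma-W_{\sigma'})s.
\end{aligned}$$
We bound the transfer function from $x$ to $\tilde x$ at a point $\mathfrak s$ with $\operatorname{Re}\mathfrak s>0$. The computation behind (4), applied to the transformed equations, gives
$$|\tilde x|^2\le C|x|\,(|\tilde x|+|\tilde v|).$$
If $|\mathfrak s|\le\Omega+1$, the first equation gives $|\tilde v|\le C(|\tilde x|+|x|)$. Otherwise $\|((\mathfrak s+\kappa)I-S)^{-1}\|\le1$, and the second equation gives the same bound. Hence $|\tilde x|\le C|x|$ throughout the right half-plane, uniformly in $q$ and $\kappa$.

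By causality and Parseval's identity, $\int_0^{\tau/2}|\bar x|^2\le C\int_0^{\tau/2}|x|^2$. Applying (7) to $\bar x$ yields
$$|x(0)|^2\le\frac{Cn_q}\tau\int_{-\tau/2}^{\tau/2}|x|^2.$$
The jump of $V$ is at most $C|x(0)|^2$. Taking $\tau=C'n_q$ with $C'$ large, we obtain from (4)
$$V(\tau/2)\le V(-\tau/2)-\int_{-\tau/2}^{\tau/2}\big(\alpha\,x^\top X_{\sigma(t)}x+2\kappa|\zeta|^2\big)dt.$$
For $\kappa>0$, each of the finitely many window maps is therefore a strict contraction. If the dwell time exceeds $\tau$, the windows are disjoint, and $V$ decays exponentially between them. This proves uniform exponential stability.

### A.2 Lower Bound

Use $\mathcal I$ and $K_\sigma$ from Section 3.3. If $\mathcal I=\{i\}$, put $l=i$ and $o_i=1/2$. If $\mathcal I=\{i,l\}$, put $o_i=1/3$ and $o_l=2/3$. Formulas written for $i$ also apply with $i$ and $l$ exchanged.

Alternate modes 1 and 2 with equal durations $\tau\ge(\ln\mu)/\alpha$. Then
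$$K_{\sigma(t)}=\bar K+\tilde K\operatorname{sgn}\sin(\pi t/\tau),$$
where $\bar K=(K_1+K_2)/2$, $\tilde K=(K_1-K_2)/2$ and $\tilde K_{il}\ne0$. The transition matrix of $\mathsf A_{\sigma(t)}$ satisfies $\|\Psi(t,t')\|\le Ce^{-\alpha(t-t')/2}$.

**The dictionary.** For $m\le k<2m$, put $\omega_{ik}=(2k+o_i)\pi/\tau$. These numbers lie in $(\underline\omega,2\underline\omega)$, where $\underline\omega=2\pi m/\tau$. Give follower $i$ the pairs with frequencies $\omega_{ik}-\epsilon\bar K_{ii}$ and amplitudes $\beta_{ik}=\sqrt{2\epsilon\omega_{ik}}$. Followers outside $\mathcal I$ receive none.

Take $\kappa=0$ and substitute $\beta_{ik}\zeta_{ik}=\jmath\omega_{ik}a_{ik}e^{\jmath\omega_{ik}t}$. This gives
$$v_i=\operatorname{Re}\sum_k\jmath\omega_{ik}a_{ik}e^{\jmath\omega_{ik}t},\qquad
\dot a_{ik}=\jmath\epsilon\big(2e^{-\jmath\omega_{ik}t}(W_\sigma s)_i-\bar K_{ii}a_{ik}\big).\tag{13}$$
The system in $(x,a)$ has period $12\tau$. Write $\langle\cdot\rangle$ for the mean over one period.

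**The response to frozen weights.** For constant $a$, we have $v=\dot f$, where $f_i=\operatorname{Re}\sum_ka_{ik}e^{\jmath\omega_{ik}t}$ and $f$ vanishes outside $\mathcal I$. The periodic response is $x=\mathsf Bf+\tilde x$, with
$$\tilde x(t)=\int_{-\infty}^t\Psi(t,t')\mathsf A_{\sigma(t')}\mathsf Bf(t')\,dt'.$$
The zero-mean primitive $F$ of $f$ satisfies $\langle|F|^2\rangle\le|a|^2/\underline\omega^2$ and $\sup|F|^2\le m|a|^2/\underline\omega^2$. Integration by parts between switches gives
$$|\tilde x(t)|\le C|F(t)|+C\int_{-\infty}^te^{-\alpha(t-t')/2}|F(t')|\,dt'+C\sup|F|\sum_{j\tau\le t}e^{-\alpha(t-j\tau)/2}.$$
The last sum has mean square at most $C/\tau$. For $\underline\omega\ge1$, it follows that
$$\langle|\tilde x|^2\rangle\le C\,\frac{1+m/\tau}{\underline\omega^2}|a|^2\le\frac C{\underline\omega}|a|^2.\tag{14}$$

**The averaged matrix.** The square wave contains only odd multiples of $\pi/\tau$. No difference of the frequencies $\omega_{ik},\omega_{lk'}$ is such a multiple, whereas $\omega_{ik}+\omega_{lk'}=(2k+2k'+1)\pi/\tau$ always is. Along the frozen response, the mean of the second equation in (13) is therefore $\epsilon(\mathcal C+\mathcal R)a$, where
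$$(\mathcal Ca)_{ik}=\frac{2\tilde K_{il}}\pi\sum_{k'=m}^{2m-1}\frac{\overline{a_{lk'}}}{2k+2k'+1}.$$
The term $\mathcal R$ comes from $\tilde x$. By (14) and Bessel's inequality, $\|\mathcal R\|\le C\underline\omega^{-1/2}$.

As a real-linear map, $\mathcal C$ is symmetric, and it acts with opposite signs on real and imaginary parts. Its denominators lie between $4m$ and $8m$. With $c_0=|\tilde K_{il}|/(4\pi)$, its largest eigenvalue is thus at least $c_0$, and its Frobenius norm is at most $4c_0$. At most 64 eigenvalues lie in $[c_0/2,c_0]$. So some $c_1$ in this interval is at distance at least $c_0/260$ from the spectrum.

Fix $\underline\omega$, independently of $m$, so large that $\|\mathcal R\|<c_0/260$. No eigenvalue of $\mathcal C+t\mathcal R$, $0\le t\le1$, can then have real part $c_1$. Hence $\mathcal C+\mathcal R$ has an eigenvalue $\lambda$ with $\operatorname{Re}\lambda>c_1>0$.

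**Instability.** At $\epsilon=0$, the period map of $(x,a)$ has the semisimple eigenvalue one. Its right eigenvectors are the frozen responses, and its left eigenvectors are the linear functions of $a$. The derivative of the period map in $\epsilon$, compressed to this eigenspace, is $12\tau(\mathcal C+\mathcal R)$.

A semisimple eigenvalue splits to first order according to this compression [12]. The period map therefore has an eigenvalue $1+12\tau\epsilon\lambda+o(\epsilon)$, whose modulus exceeds one for small $\epsilon>0$. For such $\epsilon$ we also have $|\phi_i|\le\Phi$, and the instability persists for small $\kappa>0$.

Finally, set $\Omega_0=2\underline\omega$, $m=\lfloor q/2\rfloor$ and $\tau=2\pi m/\underline\omega$. The requirement $\tau\ge(\ln\mu)/\alpha$ holds for all $q$ above some $q_0$. Then $\tau^*_{\Phi,\Omega}(q)\ge\tau\ge cq$. ∎
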